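# Maintaining Tight Optimistic Estimates for Numerical Target Concepts in Subpolynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract** Exhaustive subgroup discovery relies on optimistic estimates to prune its search space. For numerical target concepts, Lemmerich, Atzmueller and Puppe showed that the tight estimate of many interestingness measures is found by one or two passes over the sorted instances of a subgroup. This takes linear time for every subgroup, even if it differs from the previous one in a single instance. In this paper, we show that these passes can be avoided. For a fixed dataset with $n$ instances and with unit-cost real arithmetic, a deterministic data structure of linear size maintains the exact tight estimate in worst-case time $2^{O(\sqrt{\log n})}$ per instance that enters or leaves the subgroup. This holds for the mean-based, median-based and rank-based measures that were shown to be estimable by ordering, and for the Kolmogorov-Smirnov measure. Consequently, the tight estimates for all cut points of a numerical attribute take time $n^{1+o(1)}$ instead of quadratic time. We also prove that no deterministic algorithm achieves such a saving for general monotone measures given as a black box. The results are asymptotic.

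**Keywords** subgroup discovery · numerical data · optimistic estimates · pruning · dynamic data structures

## 1 Introduction

Subgroup discovery searches a dataset for describable groups of instances in which a target concept behaves unusually (Klösgen 1996; Wrobel 1997). Candidate groups are ranked by an interestingness measure. For a numerical target, the standard choice is the family $q^a_{mean}$, which multiplies the shift of the mean target value by the $a$-th power of the group size.

Exhaustive algorithms discard a subgroup together with its specializations if an *optimistic estimate* shows that none of them can enter the result. The *tight* estimate is the best score of any subset of the subgroup. Lemmerich et al. (2016, Theorem 1) proved that for $q^a_{mean}$ this score is attained by the $k$ instances with the highest target values, for some $k$. One pass over the sorted subgroup therefore yields the tight estimate. For $0<a<1$, this pass is to our knowledge still the fastest published exact method.

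Linear time is natural for an isolated subgroup. A search, however, meets many subgroups that are almost equal. If a threshold on a numerical attribute moves to the next cut point, the subgroup may change by one instance. Its score is then updated in constant time, but its estimate is computed from scratch.

In this paper, we strengthen the ordering theorem so that the cost of an estimate depends on the change of the subgroup. For subgroups within a fixed set of $n$ instances, we maintain the exact tight estimate with

$$O\big(16^{\sqrt{\log n}}\log^{5/2} n\big)=n^{o(1)}$$

arithmetic operations per inserted or deleted instance, in the worst case (Theorem 3). The changes need not be known in advance. The result applies to every measure that Lemmerich et al. proved to be estimable by ordering. It also applies to the Kolmogorov-Smirnov measure, whose status they left undetermined. The main tool is a search tree of large degree in which a query visits only two children of a node, however many instances precede that node.

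We consider only the computation of the estimates. The dataset, and hence statistics such as its mean, stays fixed. Variance-based measures and the t-score are not covered. Our bound improves on a linear pass only for very large $n$, and we do not claim a speedup on current benchmark data.

The paper proceeds as follows. Section 2 reviews related work, and Section 3 fixes the notation and the problem. Section 4 brings the measures into a common form. Section 5 develops the data structure and proves the main results. Section 6 concludes with open questions.

## 2 Related Work

Tight optimistic estimates were studied for nominal targets by Grosskreutz et al. (2008). For numerical targets, Webb (2001) gave a closed form for $q^1_{mean}$, and Morishita and Sese (2000) used sorted instances to bound convex measures. Lemmerich et al. (2016) introduced estimability by ordering. They also gave bounds in closed form. These are easy to update, but they are not tight for $q^a_{mean}$ with $0<a<1$. Boley et al. (2017) extended the ordering argument to all monotone functions of size and central tendency, and obtained linear-time estimates for a class of dispersion-corrected measures. Kalofolias et al. (2017) treated representative subgroups. In subset scanning, related ordering properties are due to Neill (2012) and, for goodness-of-fit scores, to McFowland et al. (2018). These ordering-based methods process each set separately. By contrast, we reuse the work done for the previous set.

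Numerical attributes in the search space were addressed by Grosskreutz and Rüping (2009), who transfer bounds between related intervals. Mampaey et al. (2012) find the best interval for a convex measure in linear time. Their algorithm optimizes the score of a refinement, while we compute the estimates of all refinements. Romano et al. (2023) maximize normalized sums for changepoint detection, where data arrive only at the end of the sequence.

Dynamic planar convex hulls go back to Overmars and van Leeuwen (1981). Related tree structures can apply affine updates to whole subtrees, see for example the recent preprint ShenBao (2026). In our problem, one new instance moves up to $n$ points in a way that is not affine. This also prevents a direct use of dynamic hulls in three dimensions (Chan 2010; Wang 2026), which insert and delete single points.

We borrow two ideas from computational geometry. The first is to narrow a query to two candidate objects with a structure whose size depends only on the number of objects. It comes from the compact Voronoi diagram of McAllister et al. (1996). The second is the parametric search of Megiddo (1983). Our contribution is a two-candidate structure for ordering-based estimates that survives all changes outside of its node, together with its recursive use. Everything that we need is proved below.

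## 3 Background

This section recalls ordering-based estimates and states the problem. Logarithms are binary.

### 3.1 Ordering-based Estimates

The dataset has $N$ instances, and $T(c)$ is the target value of instance $c$. A description $P$ covers the instance set $sg(P)$. For a nonempty instance set $r$, we write $\mu_r$ and $med_r$ for the mean and the median of its target values. For even $|r|$, the median is the average of the two middle values. The statistics of the whole dataset are $\mu_\emptyset$ and $med_\emptyset$.

The *tight optimistic estimate* of an instance set $X$ for a measure $q$ is

$$oe_q(X)=\max_{r\subseteq X} q(r).$$

Here $r$ ranges over the sets on which $q$ is defined: $r$ is nonempty, and $|r|<N$ if $q$ refers to the complement of $r$. An empty maximum is $-\infty$.

Let $s_k^{desc}$ and $s_k^{asc}$ consist of the $k$ instances of $X$ with the highest and the lowest target values. Following Lemmerich et al. (2016), $q$ is *one-pass estimable by ordering* if the maximum is always attained by some $s_k^{desc}$. It is *two-pass estimable by ordering* if the maximum is always attained by some $s_k^{desc}$ or $s_k^{asc}$.

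### 3.2 Problem Setting

Let $U$ be a set of $n\ge2$ instances, such as the dataset or the subgroup that is being refined. A set $X\subseteq U$ starts empty and changes by insertions and deletions of single instances. To *maintain* $oe_q(X)$ means to report its exact value after every change.

Arithmetic operations, comparisons and the powers that occur in the measures have unit cost. The statistics of the dataset are computed once beforehand. They comprise $\mu_\emptyset$, $med_\emptyset$ and, for each instance, its rank and the numbers of smaller and of larger target values.

*Example 1* Let $\mu_\emptyset=0$ and $q(r)=\sqrt{|r|}\,\mu_r$. For the target values $10,4,3$, the sets $s_k^{desc}$ score about $10$, $9.90$ and $9.81$. After the value $6$ is inserted, they score about $10$, $11.31$, $11.55$ and $11.5$. All scores behind the new instance have changed by different amounts. The best set now ends at the value $4$, which is neither the old optimum nor the new instance.

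## 4 Interestingness Measures as Normalized Prefix Sums

We reduce the estimates of all considered measures to maxima of the form $\max_k S_k/\varphi(k)$. The denominators share the following property.

**Definition 1** A function $\varphi:\{1,\dots,K\}\to(0,\infty)$ is *regular* if its domain is divided into $O(1)$ intervals of integers, called *pieces*, such that on each piece $\{\alpha,\dots,\beta\}$ one of the following holds:

1. $\varphi$ is constant.
2. $\varphi$ extends to a twice continuously differentiable function on $[\alpha,\beta]$ such that $\varphi'$ has no zero and $\varphi''/\varphi'$ is monotone.

All functions $\varphi$ in this section are regular with at most seven pieces, see Lemma 5 in the appendix. Below, $k=|r|$, and $x_1\ge x_2\ge\dots$ are the target values in $X$.

1. *Mean-based measures:* Let $y(c)=T(c)-\mu_\emptyset$, $S=\sum_{c\in r}y(c)$ and $a\in[0,1]$.

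   (a) With $\varphi(k)=k^{1-a}$, the generic measure and its symmetric variant are
   $$q^a_{mean}(r)=k^a(\mu_r-\mu_\emptyset)=\frac{S}{\varphi(k)},\qquad q^a_{sym}(r)=\frac{|S|}{\varphi(k)}.$$

   (b) With $\varphi(k)=\sqrt{k(N-k)}$, the variance reduction and the interclass variance are
   $$q_{vr}(r)=\frac{k}{N-k}(\mu_r-\mu_\emptyset)^2=\Big(\frac S{\varphi(k)}\Big)^2,\qquad q_{iv}(r)=\frac{S^2}{k}+\frac{S^2}{N-k}=N\,q_{vr}(r).$$

2. *Rank-based measures:* Let $y(c)$ be the rank of $c$ minus $(N+1)/2$, where tied instances receive their average rank. Again, let $S=\sum_{c\in r}y(c)$.

   (a) The Mann-Whitney measure is $q_{mw}(r)=\sqrt{12/(N+1)}\cdot S/\varphi(k)$ with $\varphi(k)=\sqrt{k(N-k)}$.

   (b) The ranks outside of $r$ sum to $\mathcal R=(N-k)(N+1)/2-S$. With $\varphi(k)=k(N-k)$, the AUC measure is therefore
   $$q_{auc}(r)=\frac{\mathcal R-(N-k)(N-k+1)/2}{k(N-k)}=\frac12-\frac{S}{\varphi(k)}.$$

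3. *Median-based measures:* These are $q^a_{med}(r)=k^a(med_r-med_\emptyset)$ with $a\in[0,1]$. Among the subsets of size $k$, the set $s_k^{desc}$ has the largest median. Its score is
   $$\frac{x_j-med_\emptyset}{(2j-1)^{-a}}\quad\text{if }k=2j-1,\qquad \frac{(x_j+x_{j+1})/2-med_\emptyset}{(2j)^{-a}}\quad\text{if }k=2j.\tag{1}$$
   The two denominators, as functions of $j$, take the role of $\varphi$.

4. *Kolmogorov-Smirnov measure:* This is $q_{ks}(r)=\sqrt{k(N-k)/N}\cdot\Delta$, where $\Delta$ is the largest absolute difference between the empirical distribution functions of $r$ and of its complement.

The last measure needs a short argument. As in nonparametric subset scanning (McFowland et al. 2018), we first fix the threshold at which the distributions are compared.

**Theorem 1** *The measure $q_{ks}$ is two-pass estimable by ordering. Let $z_j^{desc}$ be the number of dataset instances whose target value is below all values in $s_j^{desc}$, and let $z_j^{asc}$ be the number whose target value is above all values in $s_j^{asc}$. Then*

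$$oe_{q_{ks}}(X)=\max_{1\le j\le\min(|X|,N-1)}\frac{\max(z_j^{desc},z_j^{asc})}{\varphi(j)},\qquad \varphi(j)=\sqrt{\frac{N(N-j)}{j}}.\tag{2}$$

*Proof* Just below $x_j$, the distribution function of $s_j^{desc}$ is $0$, and that of its complement is $z_j^{desc}/(N-j)$. Hence $q_{ks}(s_j^{desc})\ge z_j^{desc}/\varphi(j)$. Symmetrically, $q_{ks}(s_j^{asc})\ge z_j^{asc}/\varphi(j)$. Both claims follow once we show that no $r\subseteq X$ exceeds the right side of (2).

We may assume $\Delta>0$. For some $t$, one of the sets $H=\{c:T(c)>t\}$ and $H=\{c:T(c)\le t\}$ satisfies

$$\Delta=\frac jk-\frac{|H|-j}{N-k},\qquad j=|r\cap H|.$$

In particular $1\le j\le k$, and

$$\sqrt N\,q_{ks}(r)=j\sqrt{\frac{N-k}{k}}-(|H|-j)\sqrt{\frac{k}{N-k}}.$$

For fixed $j$ and $|H|$, the right side decreases in $k$. Replacing $k$ by $j$ gives $q_{ks}(r)\le(N-|H|)/\varphi(j)$. At least $j$ instances of $X$ lie in $H$. For the first choice of $H$, this implies $s_j^{desc}\subseteq H$ and thus $N-|H|\le z_j^{desc}$. For the second choice, it implies $N-|H|\le z_j^{asc}$. □

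## 5 Efficient Maintenance of Tight Optimistic Estimates

We first solve a problem that does not refer to subgroups. An array has $n$ *slots*, each of which is empty or holds a real number. Let $S_k$ be the sum of the first $k$ numbers in the array, skipping empty slots. An *update* changes one slot. A *query* asks for the maximum of $S_k/\varphi(k)$ over a given interval of indices $k$ for which this ratio is defined. Here $\varphi$ is regular on $\{1,\dots,K\}$ with $K\le n$.

We describe the data representation, derive its two key properties, and give the algorithms. Afterwards, we return to optimistic estimates.

### 5.1 Data Representation

Let $D=\lceil\sqrt{\log n}\,\rceil$ and $g=2^D$. The slots are the leaves of a tree. Each further level groups $g$ consecutive nodes of the level below, where the last group may be smaller. Since $g^D\ge n$, one root remains after $D$ levels. The tree has $O(n)$ nodes, and its shape never changes.

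Let $m_v$ count the numbers stored below a node $v$. For a *position* $k\in\{1,\dots,m_v\}$, let $s_v(k)$ be the sum of the first $k$ of them. The node stores $m_v$, its total sum, and $\max_k s_v(k)$ with a maximizing position. Nodes with $m_v=0$ are ignored in what follows.

All further information is kept separately for each nonconstant piece, regarded as a real interval $J=[\alpha,\beta]$, and for each $\psi\in\{\varphi,-\varphi\}$. We fix $J$ and $\psi$ until Theorem 2.

An integer $u$ is an *admissible offset* for $v$ if $[u+1,u+m_v]\subseteq J$. It stands for the count of the numbers that precede $v$. A *placed node* is a triple $A=(v,u,w)$ with an admissible offset $u$ and a real number $w$. Its *points* are

$$(z,s)=\big(\psi(u+k),\;w+s_v(k)\big),\qquad k=1,\dots,m_v.$$

We define

$$f_A(\lambda)=\max\{s-\lambda z:(z,s)\text{ is a point of }A\}.$$

A point that attains this maximum is *$\lambda$-optimal* in $A$. Its position is called *$(u,\lambda)$-optimal* in $v$, since this property does not depend on $w$.

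Suppose that the siblings before a child $i$ of $v$ hold $e_i$ numbers with sum $w_i$. Then $(i,u+e_i,w+w_i)$ is again a placed node, and these *placed children* partition the points of $A$. As $\psi$ is strictly monotone on $J$, they occupy disjoint intervals of the $z$-axis. The words *left* and *right* always refer to this axis.

### 5.2 Optimal Positions using Limited Information

An update in front of a node changes its offset and deforms its point set. The next lemma shows that, in one direction of this deformation, positions can only gain optimality.

Let $\sigma$ be the sign of $\psi'$, and let $\eta=\psi''/\psi'$. If $\sigma\eta$ is nondecreasing on $J$, then $u\preceq u'$ means $u\le u'$. Otherwise $\sigma\eta$ is nonincreasing, and $u\preceq u'$ means $u\ge u'$. In both cases, admissible offsets $u\preceq u'$ satisfy

$$\sigma\eta(u+\xi)\le\sigma\eta(u'+\xi)\qquad\text{for all }\xi\in[1,m_v].\tag{3}$$

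**Lemma 1** *Let $u\preceq u'$ be admissible for $v$, and let $\lambda\ge0$. If position $p$ is $(u,\lambda)$-optimal, then it is $(u',\lambda')$-optimal for*

$$\lambda'=\lambda\,\frac{\psi'(u+p)}{\psi'(u'+p)}\ge0.$$

*Proof* Put $\theta=\lambda\psi'(u+p)=\lambda'\psi'(u'+p)$, so that $\sigma\theta\ge0$. For real $t\in[1,m_v]$,

$$\lambda\psi'(u+t)=\theta\exp\int_p^t\eta(u+\xi)\,d\xi,\qquad \lambda'\psi'(u'+t)=\theta\exp\int_p^t\eta(u'+\xi)\,d\xi.$$

By (3), the first expression is at most the second for $t\ge p$, and at least the second for $t\le p$. We integrate over $t$ from $p$ to any position $k$. For $k\ge p$ as well as for $k\le p$, this gives

$$\lambda\big(\psi(u+k)-\psi(u+p)\big)\le\lambda'\big(\psi(u'+k)-\psi(u'+p)\big).$$

Since $p$ is $(u,\lambda)$-optimal, the left side is at least $s_v(k)-s_v(p)$. So is the right side, which is the claim. □

**Definition 2** A child $i$ of $v$ is *exposed* at an admissible offset $u$ if, for some $\lambda\ge0$, it contains a position that is $(u,\lambda)$-optimal in $v$. A *witness* for $i$ is a triple $(u_i,p_i,\lambda_i)$ with $\lambda_i\ge0$. Here $u_i$ is the first offset in the order $\preceq$ at which $i$ is exposed, and $p_i$ is a $(u_i,\lambda_i)$-optimal position of $v$ that lies in $i$.

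Every inner node stores one witness for each child that is exposed at some offset. These witnesses depend only on the slots below the node. By Lemma 1, a child $i$ is exposed at $u$ if and only if it has a witness and $u_i\preceq u$. In that case, $p_i$ is $(u,\lambda_i(u))$-optimal for the *witness slope*

$$\lambda_i(u)=\lambda_i\,\frac{\psi'(u_i+p_i)}{\psi'(u+p_i)}.$$

*Example 2* Let $\psi(k)=\sqrt k$, and let $v$ have three leaves with the numbers $10,8,7$. The middle position is $(u,\lambda)$-optimal exactly if

$$\frac{7}{\sqrt{u+3}-\sqrt{u+2}}\le\lambda\le\frac{8}{\sqrt{u+2}-\sqrt{u+1}}.$$

This range is empty for $u=0$ and $u=1$, and it is about $[29.65,29.86]$ for $u=2$. Thus $(2,2,7(\sqrt5+2))$ is a witness. At $u=7$, the witness slope is about $44.48$, which lies in the new range of about $[43.14,46.63]$.

A witness records only one position of a child, which may contain many. Nevertheless, the witnesses exclude all but two children.

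**Lemma 2** *Let $u$ be admissible for an inner node $v$, and let $\lambda\ge0$. Among the children exposed at $u$, select the leftmost one with $\lambda_i(u)\le\lambda$ and the rightmost one with $\lambda_i(u)>\lambda$, as far as they exist. Then a selected child contains a $(u,\lambda)$-optimal position.*

*Proof* Let $(z,s)$ be a $\lambda$-optimal point of $(v,u,0)$. Its child $j$ is exposed, so $j$ belongs to one of the two classes. Let $i$ be the child selected from that class. If $i=j$, we are done. Otherwise, let $(z',s')$ be the point at position $p_i$, and let $\lambda'=\lambda_i(u)$. This point is $\lambda'$-optimal, so

$$(s'-\lambda z')-(s-\lambda z)=\big[(s'-\lambda'z')-(s-\lambda'z)\big]+(\lambda'-\lambda)(z'-z)\ge(\lambda'-\lambda)(z'-z).$$

In the first class, $\lambda'\le\lambda$ and $z'<z$. In the second class, $\lambda'>\lambda$ and $z'>z$. In both cases the product is nonnegative, so $(z',s')$ is $\lambda$-optimal as well. □

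### 5.3 Algorithms for Queries and Updates

#### 5.3.1 Evaluating a Node

Algorithm 1 applies Lemma 2 recursively. For $\lambda\ge0$, it returns a $\lambda$-optimal point of $A$ together with its position, and thus $f_A(\lambda)$.

**Algorithm 1** Evaluation of a placed node

```
1: function evaluate(A = (v, u, w), λ)
2:     if v is a leaf then return its point
3:     E ← children i of v that have a witness with u_i ≼ u
4:     select the leftmost i in E with λ_i(u) ≤ λ, if any
5:     select the rightmost i in E with λ_i(u) > λ, if any
6:     call evaluate(B, λ) for each selected placed child B
7:     return the resulting point (z, s) with the largest s − λz
```

The recursion visits fewer than $2^{D+1}$ nodes and spends time $O(g)$ on each. An evaluation therefore takes time $O(4^D)$. It uses only the witnesses stored at $v$ and below.

#### 5.3.2 Comparing Two Nodes

We also allow the single point $(0,0)$, the *origin*, as a placed leaf. Let $A$ and $B$ be placed nodes such that all points of $A$ are strictly left of all points of $B$. The function $f_B-f_A$ is continuous and has finitely many linear pieces, all with negative slope. It therefore has exactly one real zero, which we call the *crossing* of $A$ and $B$.

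**Lemma 3** *Given correct witnesses at and below $A$ and $B$, one can decide in time $O(D^24^D)$ whether their crossing $\lambda^*$ is negative, and compute it exactly if it is not.*

*Proof* For $\nu\ge0$, we have $\nu\le\lambda^*$ if and only if $f_B(\nu)\ge f_A(\nu)$. This is tested by two evaluations. We apply the test to $\nu=0$ and assume from now on that $\lambda^*\ge0$.

We run Algorithm 1 on $A$ and $B$ for the unknown value $\lambda^*$, one level per round. We keep two lists of placed nodes, which start as $\{A\}$ and $\{B\}$. In each round, we collect and sort the witness slopes of all exposed children of the listed inner nodes. These are $O(g2^D)=O(4^D)$ nonnegative numbers. A binary search with $O(D)$ tests determines which of them are at most $\lambda^*$. This fixes the selection of Lemma 2 for $\lambda^*$, and we replace each listed inner node by its selected children. A round takes time $O(D4^D)$.

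By Lemma 2, the first list always covers a $\lambda^*$-optimal point of $A$, and the second list covers one of $B$. After at most $D$ rounds, the lists are sets $C_A$ and $C_B$ of at most $2^D$ points each. Hence the strictly decreasing function

$$\lambda\mapsto\max_{(z',s')\in C_B}(s'-\lambda z')-\max_{(z,s)\in C_A}(s-\lambda z)$$

vanishes at $\lambda^*$. It is nonnegative exactly if some $(z',s')\in C_B$ satisfies $\lambda\le(s'-s)/(z'-z)$ for all $(z,s)\in C_A$. Therefore

$$\lambda^*=\max_{(z',s')\in C_B}\ \min_{(z,s)\in C_A}\frac{s'-s}{z'-z},$$

which is computed in time $O(4^D)$. □

#### 5.3.3 Computing Witnesses

**Lemma 4** *Given correct witnesses at all proper descendants of $v$, the witnesses at $v$ can be computed in time $O(D^416^D)$.*

*Proof* We first test whether a child $i$ is exposed at a given admissible offset $u$. Let $f_j$ be the function of the placed child $j$ of $(v,u,0)$. Child $i$ contains a $(u,\lambda)$-optimal position if and only if $f_i(\lambda)\ge f_j(\lambda)$ for all siblings $j$. For a sibling on the left, this means that $\lambda$ is at most the crossing of the two children. For a sibling on the right, it means that $\lambda$ is at least their crossing.

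We apply Lemma 3 to these fewer than $g$ pairs. If a crossing with a left sibling is negative, then $i$ is not exposed. Negative crossings with right siblings impose no condition on $\lambda\ge0$. Let $\lambda^-$ be the maximum of $0$ and the remaining crossings with right siblings. Let $\lambda^+$ be the least crossing with a left sibling, or $\infty$ if there is none. Then $i$ is exposed if and only if $\lambda^-\le\lambda^+$. In that case, evaluating $i$ at $\lambda^-$ yields a position in $i$ that is $(u,\lambda^-)$-optimal in $v$.

The admissible offsets form an interval of at most $n$ integers. By Lemma 1, those at which $i$ is exposed form a final segment in the order $\preceq$. A binary search with $O(\log n)=O(D^2)$ tests thus finds a witness for $i$ or shows that there is none. For all children together, the time is $O(g\cdot D^2\cdot g\cdot D^24^D)=O(D^416^D)$. □

We can now solve the array problem.

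**Theorem 2** *Let $\varphi$ be regular on $\{1,\dots,K\}$ with $K\le n$. Assume that its pieces are given and that $\varphi$ and $\varphi'$ can be evaluated at integers in constant time. Then an initially empty array of $n$ slots can be set up in time and space $O(n)$, such that each update takes time $O(16^{\sqrt{\log n}}\log^{5/2}n)$ and each query takes time $O(8^{\sqrt{\log n}}\log^{3/2}n)$. The algorithms are deterministic, the bounds hold in the worst case, and a query also returns a maximizing index.*

*Proof* The empty array needs no witnesses. There are $O(1)$ choices of $J$ and $\psi$, and each contributes at most one witness per node. Hence the space remains $O(n)$.

An update affects only the changed leaf and its $D$ ancestors. We process them from the bottom up. The count, the sum and the largest prefix sum of a node are obtained from its children in time $O(g)$. Its witnesses are obtained by Lemma 4. The total time is $O(D^516^D)$.

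For a query, we intersect the given interval with each piece and treat each nonempty intersection $I$ separately. We descend from the root, keeping the count $u$ and the sum $w$ of the numbers that precede the current node $v$. If $\{u+1,\dots,u+m_v\}$ is contained in $I$, we keep the node. If it is disjoint from $I$, we drop the node. Otherwise, we continue with its children. The last case occurs for at most two nodes per level, since such a node contains an endpoint of $I$. Thus $O(gD)$ nodes are kept, and their index sets partition $I$. For each of them, we need

$$R=\max_{1\le k\le m_v}\frac{w+s_v(k)}{\varphi(u+k)}.$$

On a constant piece, $R$ follows from the stored largest prefix sum. On any other piece, $A=(v,u,w)$ is a placed node. For $\psi=\varphi$, the origin lies left of $A$, and $f_A(R)=0$. So $R$ is the crossing of the origin and $A$, and Lemma 3 computes it unless it is negative. If it is negative, we use $\psi=-\varphi$. Then $A$ lies left of the origin, and their crossing is $-R>0$. In both cases, an evaluation at the crossing gives a maximizing index.

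A query thus takes time $O(gD\cdot D^24^D)=O(D^38^D)$. The stated bounds follow from $D\le\sqrt{\log n}+1$. □

Every stored $\lambda_i$ is zero or the slope between two points. So the depth of the tree does not lead to deeply nested expressions.

### 5.4 Optimistic Estimates

The following theorem is our main result. It strengthens Theorems 1–6 of Lemmerich et al. (2016), which yield the same values in time linear in $|X|$.

**Theorem 3** *Let $q$ be one of $q^a_{mean}$, $q^a_{sym}$, $q^a_{med}$ with $a\in[0,1]$, or one of $q_{vr}$, $q_{iv}$, $q_{mw}$, $\pm q_{auc}$, $q_{ks}$. Let $U$ be a set of $n\ge2$ instances of a fixed dataset, and assume the cost model of Section 3.2. After preprocessing in time $O(n\log n)$, a deterministic data structure of size $O(n)$ maintains $oe_q(X)$ for $X\subseteq U$ in worst-case time*

$$O\big(16^{\sqrt{\log n}}\log^{5/2}n\big)$$

*per insertion or deletion. For $q\ne q_{ks}$, it also returns within this time the best score among the subsets of $X$ whose size lies in any given interval.*

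*Proof* We take $K=\min(n,N-1)$ for measures that refer to the complement, and $K=n$ otherwise.

Consider first the mean-based and rank-based measures. We assign the instances of $U$ to the slots in descending order of $y(c)$. The slot of $c$ holds $y(c)$ if $c\in X$ and is empty otherwise. Then $S_k$ is the largest value of $S$ among the subsets of $X$ of size $k$. A query therefore gives the maximum of $S/\varphi(|r|)$ over all subsets with sizes in a given interval. A second array for $-y$ gives the minimum. By Section 4, each measure is an affine function of this ratio, its absolute value, or a positive multiple of its square. Its maximum is thus attained at one of the two extremes. A change of $X$ is one update in each array.

For $q^a_{med}$ and $q_{ks}$, the formulas (1) and (2) each reduce the estimate to two maxima of the form $\max_j z_j/\varphi(j)$ over an interval of indices. In (1), a restriction of the size $k$ is again a restriction of $j$ to an interval. In all four cases, $z_j$ is determined by the $j$-th instance of $X$ and its successor, in descending or ascending target order. For the last instance, we set $x_{|X|+1}=x_{|X|}$.

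For each maximum, we assign $U$ to the slots in the respective order. The slot of the $j$-th instance of $X$ holds $z_j-z_{j-1}$, where $z_0=0$, and all other slots are empty. Then $S_j=z_j$. An insertion or deletion changes at most three slots, namely those of the instance and of its two neighbors in $X$. A balanced search tree finds these neighbors in time $O(\log n)$.

In every case, a change of $X$ requires $O(1)$ updates and queries. The claim follows from Theorem 2 and Lemma 5. □

In particular, the theorem applies to refinements by a numerical attribute without prior discretization.

**Theorem 4** *Under the assumptions of Theorem 3, let $U=sg(P)$, and let $A_{num}$ be a numerical attribute.*

1. *The tight estimates of all refinements of $P$ by a threshold on $A_{num}$ can be computed in total time $n\cdot2^{O(\sqrt{\log n})}$.*
2. *The tight estimates of all refinements by an interval of $A_{num}$ can be computed in total time $n^2\cdot2^{O(\sqrt{\log n})}$.*
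3. *For a given score $\tau$, the intervals whose tight estimate is at least $\tau$ can be determined in total time $n\cdot2^{O(\sqrt{\log n})}$. They are represented by the least upper endpoint for each lower endpoint.*

*Proof* For the first claim, we insert the instances in ascending order of $A_{num}$ and report the estimate after each group of equal attribute values. We then repeat this in descending order. For the second claim, we perform an ascending sweep from each lower endpoint.

For the third claim, let $\gamma_1<\dots<\gamma_d$ be the attribute values in $U$. Let $X_{l,h}$ consist of the instances of $U$ with a value in $[\gamma_l,\gamma_h]$. Let $h(l)$ be the least $h\ge l$ with $oe_q(X_{l,h})\ge\tau$, or $d+1$ if there is none. Since $oe_q$ is monotone under inclusion, the estimate of $X_{l,h}$ reaches $\tau$ exactly if $h\ge h(l)$. For the same reason, $h(l)$ is nondecreasing in $l$. All values $h(l)$ are thus found with a window whose two ends only move upward. Each instance is inserted at most once and deleted at most once. □

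One may ask whether estimability by ordering alone permits such a saving. Every measure $q(r)=G(|r|,\mu_r)$ with $G$ nondecreasing in both arguments is one-pass estimable by ordering (Boley et al. 2017, Proposition 1). For this general class, the separate passes cannot be improved.

**Theorem 5** *Let the dataset have the target values $1,\dots,n$, and let $X_t=\{c:T(c)\le t\}$. Consider a deterministic algorithm that accesses $G$ only by evaluating it, and that computes $oe_q(X_1),\dots,oe_q(X_n)$ for every $G$ that is nondecreasing in both arguments. In the worst case, it needs at least $n(n+1)/2$ evaluations.*

*Proof* For $1\le k\le t\le n$, the $k$ highest values in $X_t$ have the mean $\mu_{k,t}=t-(k-1)/2$. For $G_0(k,\mu)=\mu+(k-1)/2$, we therefore have $oe_q(X_t)=t$.

The $n(n+1)/2$ sets $Z_{k,t}=\{k\}\times[\mu_{k,t},\mu_{k,t}+1/4)$ are pairwise disjoint. Suppose that the algorithm, run on $G_0$, evaluates no point of some $Z_{k,t}$. Define $G_1(k',\mu)=\max(G_0(k',\mu),t+1/4)$ if $k'\ge k$ and $\mu\ge\mu_{k,t}$, and let $G_1=G_0$ elsewhere. This function is nondecreasing in both arguments. Since sizes are integers, it differs from $G_0$ only on $Z_{k,t}$. The algorithm thus gives the same output for $G_1$. But for $G_1$, the estimate of $X_t$ is at least $t+1/4$, a contradiction. □

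### 5.5 Summary: Tasks and their Computational Costs

Table 1 compares our bounds with those of one or two passes per subgroup. For the measures of Theorem 3, each task gains a factor of $n^{1-o(1)}$.

**Table 1** Worst-case times for exact tight estimates within a subgroup of $n$ instances.

| Task | Separate passes | This paper |
|---|---|---|
| Estimate after one insertion or deletion | $O(n)$ | $n^{o(1)}$ |
| Estimates for all thresholds of an attribute | $O(n^2)$ | $n^{1+o(1)}$ |
| Estimates for all intervals of an attribute | $O(n^3)$ | $n^{2+o(1)}$ |
| All intervals that reach a given score, by a moving window | $O(n^2)$ | $n^{1+o(1)}$ |

If the attribute values are distinct, the four outputs have sizes $1$, $\Theta(n)$, $\Theta(n^2)$ and $\Theta(n)$. All four bounds are therefore optimal up to the factor $n^{o(1)}$.

## 6 Conclusions

In this paper, we showed that ordering-based optimistic estimates need not be recomputed for every subgroup. We expressed mean-based, median-based and rank-based measures, as well as the Kolmogorov-Smirnov measure, through normalized prefix sums. For their denominators, one witness per child reduces a search to two children at every admissible offset. For a fixed dataset, this gives exact tight estimates in time $2^{O(\sqrt{\log n})}$ per changed instance, and almost linear total time for all cut points of a numerical attribute.

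Several questions remain for future work. We do not know whether polylogarithmic update time is possible, or whether a variant of the structure is competitive in practice. It would also be useful to allow changes of the dataset itself, which move $\mu_\emptyset$, and to maintain the dispersion-corrected estimates of Boley et al. (2017).

## Appendix

**Lemma 5** *The functions $k^{1-a}$, $(2k-1)^{-a}$ and $(2k)^{-a}$ are regular on $\{1,\dots,K\}$. For $K\le N-1$, so are $\sqrt{N(N-k)/k}$, $k(N-k)$ and $\sqrt{k(N-k)}$. In each case, at most seven pieces are needed.*

*Proof* We write $\eta=\varphi''/\varphi'$ and distinguish four cases.

First, the three powers have the form $(bk-c)^e$ with $b>c\ge0$. For $e=0$, the function is constant. Otherwise, $\varphi'$ has no zero on $[1,\infty)$, and $\eta(k)=(e-1)b/(bk-c)$ is monotone.

Second, $\varphi(k)=\sqrt{N(N-k)/k}$ satisfies $\varphi'(k)=-\tfrac12N^{3/2}k^{-3/2}(N-k)^{-1/2}<0$ on $(0,N)$. There,

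$$\eta(k)=-\frac{3}{2k}+\frac1{2(N-k)}$$

is increasing.

Third, $\varphi(k)=k(N-k)$ satisfies $\varphi'(k)=N-2k$ and $\eta(k)=-2/(N-2k)$. On each side of $N/2$, the derivative has no zero and $\eta$ is monotone. If $N/2$ lies in the domain, it forms a constant piece of its own.

Fourth, the derivative of $\varphi(k)=\sqrt{k(N-k)}$ vanishes only at $N/2$, and

$$\eta(k)=-\frac2{N-2k}-\frac1{2k}+\frac1{2(N-k)}.$$

With $x=2k/N-1$, we obtain

$$\eta'(k)=-\frac4{(N-2k)^2}+\frac1{2k^2}+\frac1{2(N-k)^2}=\frac{4(3x^2-1)}{N^2x^2(1-x^2)^2}.$$

The three points $N/2$ and $(N/2)(1\pm1/\sqrt3)$ divide $(0,N)$ into four open intervals. On each of them, $\varphi'$ has no zero and $\eta$ is monotone. The domain points in these intervals form at most four pieces, and each dividing point that lies in the domain forms one more constant piece. □
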